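\documentclass[reqno,a4paper]{amsart}

\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathcal{BR}}

\begin{document}

\title[Fictitious Play vs.\ Nash Equilibrium Payoff]
{Fictitious Play vs.\ Nash Equilibrium Payoff:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ostrovski and van Strien proved that a bimatrix game with a unique,
completely mixed Nash equilibrium is linearly equivalent to a game in which
each player's best response payoff has a strict global minimum at the
equilibrium. In that game, continuous-time fictitious play pays both players
at least as much as the equilibrium in the long run. We prove their theorem in
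a few lines from the definition of Nash equilibrium: it suffices to subtract
from each player's payoff what her equilibrium strategy would have earned.
The known link between best response payoff and average payoff is also proved
in full.
\end{abstract}

\maketitle

In fictitious play (FP), a learning rule due to Brown~\cite{Brown}, each player
responds optimally to the time average of her opponent's past actions. In
zero-sum games the continuous-time process approaches the set of Nash
equilibria~\cite{Harris,Hofbauer}, but in general FP may cycle, as Shapley
discovered~\cite{Shapley}. One would like to know whether the players lose
anything by failing to converge.

The main theorem of Ostrovski and van Strien~\cite[Theorem~3.3]{OvS} addresses
this for games with a unique, completely mixed equilibrium. It says that the
payoffs can be changed, without changing any FP orbit, so that a player who
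responds optimally earns strictly more than her equilibrium payoff against
every non-equilibrium strategy of her opponent. Their proof, the only one we
know of, is geometric. It constructs the rays along which all but one of a
player's pure strategies are optimal, and shows by inverting an affine map that
they are in general position. It then solves a linear system to turn the level
sets of the best response payoff into boundaries of nested simplices, and
finally checks that their centre is a minimum.

Here we replace all of these steps by a formula. We measure each player's
payoff relative to that of her own equilibrium strategy. Her best response
payoff is then non-negative, and each of its zeros gives a Nash equilibrium,
so there is only one zero.

Several earlier ideas are close to this one. In~\cite[Section~4]{OvS}, a family
of $3\times3$ games is treated by bounding a maximum below by an average; our
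subtraction makes a bound of this kind work in general. Subtracting the payoff
of the uniform strategy is the normalisation of Candogan, Menache, Ozdaglar and
Parrilo~\cite{CMOP}. Pruzhansky~\cite{Pruzhansky} determines when the payoff of
a completely mixed equilibrium can be guaranteed by a maximin strategy. More
recently, Hargreaves Heap and Seven~\cite[Theorem~1]{HS} showed that for any
Nash equilibrium there is a strategically equivalent game in which each player
can guarantee her equilibrium payoff with a pure strategy. This implies the
non-strict form of the inequalities proved here. None of these results is used
in our proofs.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:limit} gives a
direct proof of the known identity for the average payoff of FP.
Section~\ref{sec:main} contains the proof of the main theorem, which does not
depend on Section~\ref{sec:limit}, followed by its consequence for FP.
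Section~\ref{sec:example} works through an example, and
Section~\ref{sec:conclusion} records some variants of the argument.

\section{Notation and basic facts}\label{sec:notation}

Let $(A,B)$ be a bimatrix game, with $A=(a_{ij})$ and $B=(b_{ij})$ in
$\R^{m\times n}$. The \emph{mixed strategies} of player A are the probability
row vectors $p\in\Sigma^A\subset\R^{1\times m}$, and those of player B are the
probability column vectors $q\in\Sigma^B\subset\R^{n\times1}$. The payoffs are
$pAq$ and $pBq$. The \emph{best response payoffs} are
\[
\bar A(q)=\max_{p\in\Sigma^A}pAq=\max_i\,(Aq)_i,
\qquad
\bar B(p)=\max_{q\in\Sigma^B}pBq=\max_j\,(pB)_j,
\]
and the sets of maximisers, or \emph{best responses}, are denoted by
$\BR_A(q)\subseteq\Sigma^A$ and $\BR_B(p)\subseteq\Sigma^B$.

\begin{definition}
A \emph{Nash equilibrium} is a pair $(E^A,E^B)$ with $E^A\in\BR_A(E^B)$ and
$E^B\in\BR_B(E^A)$. A strategy, or a pair of strategies, is \emph{completely
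mixed} if all its entries are positive.
\end{definition}

As in~\cite{Harris,OvS}, the play is described by measurable functions
$x\colon[0,\infty)\to\Sigma^A$ and $y\colon[0,\infty)\to\Sigma^B$, with time
averages
\[
p(t)=\frac1t\int_0^t x(s)\,ds,\qquad q(t)=\frac1t\int_0^t y(s)\,ds.
\]
The curve $(p(t),q(t))$, $t\ge1$, is an \emph{FP orbit} if
\begin{equation}\label{eq:fp}
x(t)\in\BR_A(q(t))\quad\text{and}\quad y(t)\in\BR_B(p(t))
\end{equation}
for almost every $t\ge1$. The play before time $1$ is arbitrary. This covers
every locally absolutely continuous solution of the inclusions
$t\dot p\in\BR_A(q)-p$, $t\dot q\in\BR_B(p)-q$: take $x=p(1)$ before time $1$
and $x=p+t\dot p$ afterwards, and likewise for $y$. The \emph{average payoffs}
up to time $T$ are
\[
\hat u^A(T)=\frac1T\int_0^T x(t)Ay(t)\,dt,\qquad
\hat u^B(T)=\frac1T\int_0^T x(t)By(t)\,dt.
\]

\begin{definition}
A game $(A',B')$ is \emph{linearly equivalent} to $(A,B)$ if there are real
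numbers $c>0$, $d>0$, $c_1,\dots,c_n$ and $d_1,\dots,d_m$ with
\[
a'_{ij}=c\,a_{ij}+c_j\quad\text{and}\quad b'_{ij}=d\,b_{ij}+d_i
\qquad\text{for all } i,j.
\]
\end{definition}

In this case $pA'q=c\,pAq+\sum_j c_jq_j$. The last term does not depend on $p$,
so $\BR_{A'}=\BR_A$, and in the same way $\BR_{B'}=\BR_B$. The two games
therefore share their Nash equilibria and their FP orbits.

\section{Average payoff and limit set of FP}\label{sec:limit}

This section explains why $\bar A$ and $\bar B$ govern the payoff of FP. For a
probability distribution $P=(P_{ij})$ on pairs of pure strategies, the players'
\emph{maximal regrets} are
\[
\rho_A(P)=\max_k\sum_{i,j}(a_{kj}-a_{ij})P_{ij},\qquad
\rho_B(P)=\max_l\sum_{i,j}(b_{il}-b_{ij})P_{ij}.
\]
If both are non-positive, $P$ is a \emph{coarse correlated
equilibrium}~\cite{MV}. The empirical distribution of play $P(T)$ is given by
$P_{ij}(T)=\frac1T\int_0^T x_i(t)y_j(t)\,dt$.

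The next result, which contains~\cite[Theorems~2.2 and~2.4]{OvS}, is not new.
It goes back to Monderer, Samet and Sela~\cite{MSS}; for general orbits, see
Viossat and Zapechelnyuk~\cite[Proposition~2 and its proof]{VZ}. We write out
the usual envelope argument, in the form found in Milgrom and Segal~\cite{MS},
which allows for ties between best responses.

\begin{theorem}\label{thm:average}
Consider an FP orbit in any bimatrix game, and put
$r_A=\bar A(q(1))-\hat u^A(1)$ and $r_B=\bar B(p(1))-\hat u^B(1)$. For all
$T\ge1$,
\begin{equation}\label{eq:average}
\hat u^A(T)=\bar A(q(T))-\frac{r_A}{T},\qquad
\hat u^B(T)=\bar B(p(T))-\frac{r_B}{T}.
\end{equation}
In particular, $P(T)$ converges to the set of those coarse correlated
equilibria for which $\rho_A=\rho_B=0$.
\end{theorem}

\begin{proof}
The functions $Y(t)=\int_0^t y(s)\,ds$ and
$V(t)=\max_i\,(AY(t))_i=t\bar A(q(t))$ are Lipschitz. So at almost every $t>1$,
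the derivative $\dot V(t)$ exists, $\dot Y(t)=y(t)$, and~\eqref{eq:fp} holds.
Fix such a $t$. The function $s\mapsto V(s)-x(t)AY(s)$ is non-negative and
vanishes at $s=t$. Its derivative there is zero, that is,
$\dot V(t)=x(t)Ay(t)$. Integration from $1$ to $T$ gives
\[
T\bar A(q(T))-\bar A(q(1))=T\hat u^A(T)-\hat u^A(1),
\]
which is the first identity in~\eqref{eq:average}. The second is symmetric.

Now $\rho_A(P(T))=\bar A(q(T))-\hat u^A(T)\to0$, and likewise
$\rho_B(P(T))\to0$. The last assertion follows because $\rho_A$ and $\rho_B$
are continuous on the compact set of distributions.
\end{proof}

\section{FP vs.\ Nash equilibrium in an equivalent game}\label{sec:main}

We come to the main theorem. It is~\cite[Theorem~3.3]{OvS}, with the equivalent
game made explicit.

\begin{theorem}\label{thm:main}
Suppose that $(A,B)$ has exactly one Nash equilibrium $(E^A,E^B)$, and that it
is completely mixed. Then the linearly equivalent game $(A',B')$ given by
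\begin{equation}\label{eq:shift}
a'_{ij}=a_{ij}-(E^AA)_j,\qquad b'_{ij}=b_{ij}-(BE^B)_i
\end{equation}
satisfies
\[
\bar A'(q)>\bar A'(E^B)=0\quad\text{and}\quad \bar B'(p)>\bar B'(E^A)=0
\]
for all $q\in\Sigma^B\setminus\{E^B\}$ and $p\in\Sigma^A\setminus\{E^A\}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:shift}, for every $q\in\Sigma^B$,
\begin{equation}\label{eq:key}
\bar A'(q)=\max_{p\in\Sigma^A}\,(pAq)-E^AAq\ \ge\ 0,
\end{equation}
with equality exactly when $E^A\in\BR_A(q)$. In particular, $\bar A'(E^B)=0$.

Conversely, suppose that $\bar A'(q)=0$, so that $E^A\in\BR_A(q)$. The number
$E^ABE^B$ is an average of the entries of $E^AB$ with positive weights, and it
equals the largest of them because $E^B\in\BR_B(E^A)$. These entries are
therefore all equal, and so $q\in\BR_B(E^A)$. Thus $(E^A,q)$ is a Nash
equilibrium, and uniqueness gives $q=E^B$.

Exchanging the roles of the players proves the assertion about $\bar B'$.
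\end{proof}

The conclusion for FP can now be read off. At time $t$ the players expect the
payoffs $\bar A'(q(t))$ and $\bar B'(p(t))$, since each responds optimally to
the other's average play.

\begin{corollary}\label{cor:fp}
The game $(A',B')$ of Theorem~\ref{thm:main} has the same FP orbits as $(A,B)$,
and its equilibrium payoffs are $(0,0)$. Along every orbit the following hold.
\begin{enumerate}
\item At every time with $(p(t),q(t))\ne(E^A,E^B)$, the expected payoffs Pareto
dominate the equilibrium payoffs: both are non-negative and at least one is
positive.
\item The average payoffs satisfy
\[
\liminf_{T\to\infty}\hat u^{A'}(T)\ge0\quad\text{and}\quad
\liminf_{T\to\infty}\hat u^{B'}(T)\ge0.
\]
The first inequality is strict if and only if $E^B$ is not a limit point of
$q(T)$ as $T\to\infty$, and the second if and only if $E^A$ is not a limit point
of $p(T)$.
\end{enumerate}
\end{corollary}

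\begin{proof}
Everything except part~(2) follows from linear equivalence and
Theorem~\ref{thm:main}. By Theorem~\ref{thm:average}, applied to $(A',B')$, the
first lower limit is the minimum of the continuous function $\bar A'$ over the
compact set of limit points of $q(T)$. This function vanishes at $E^B$ and is
positive elsewhere. The same reasoning applies to player B.
\end{proof}

\section{Expected vs.\ average payoff: an example}\label{sec:example}

Let
\[
A=\begin{pmatrix}3&0\\2&1\end{pmatrix},\qquad
B=\begin{pmatrix}2&3\\1&0\end{pmatrix}.
\]
Then $Aq=(3q_1,\,1+q_1)^\top$ and $pB=(1+p_1,\,3p_1)$, and the only Nash
equilibrium is $p_1=q_1=\frac12$. The functions $\bar A$ and $\bar B$ increase
strictly with $q_1$ and $p_1$, so neither is minimal at the equilibrium.
Formula~\eqref{eq:shift} produces a Matching Pennies game:
\[
A'=-B'=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
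\bar A'(q)=\left|q_1-\tfrac12\right|,\qquad
\bar B'(p)=\left|p_1-\tfrac12\right|.
\]

This example also shows that dominance at all times, as in
Corollary~\ref{cor:fp}(1), has to refer to expected payoffs. For average
payoffs it fails in \emph{every} game $(\tilde A,\tilde B)$ linearly equivalent
to $(A,B)$.

To see this, note first that along any orbit $q(T)=E^B$ at arbitrarily large
times. Indeed, if $q_1(t)>\frac12$ for all large $t$, then A eventually plays
her first strategy, so $p_1(t)\to1$. Then B eventually plays her second
strategy, so $q_1(t)\to0$, a contradiction. In the same way $q_1(t)$ cannot
stay below $\frac12$, and the claim follows by continuity. Now let the players
use the pure strategies $(2,1)$ before time $1$, so that
$r_{\tilde A}=\tilde a_{11}-\tilde a_{21}>0$. By~\eqref{eq:average}, whenever
$q(T)=E^B$ the average payoff of A falls short of her equilibrium payoff by
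$r_{\tilde A}/T$.

\section{Concluding remarks on the hypotheses}\label{sec:conclusion}

The proof of Theorem~\ref{thm:main} shows what each assumption is for.
Inequality~\eqref{eq:key} and the equality $\bar A'(E^B)=0$ hold for any Nash
equilibrium of any bimatrix game. Hence so do the non-strict inequalities in
Corollary~\ref{cor:fp}(2). Complete mixing and uniqueness serve only to make
the minimum strict.

Even for that, it is enough that $(E^A,E^B)$ be the only \emph{completely
mixed} equilibrium. If $E^A$ is a best response to $q$ as well as to $E^B$,
then it is one to their midpoint. The pair $(E^A,\frac12(q+E^B))$ is then a
completely mixed equilibrium, which again forces $q=E^B$.

Finally, the equivalent game can be found without knowing the equilibrium. By
the averaging argument in the proof, a completely mixed strategy $w$ lies in
$\BR_A(q)$ exactly when the entries of $Aq$ are all equal. So the non-negative
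function $\bar A(q)-wAq$ has the same zeros for all such $w$, and any of them
may replace $E^A$ in~\eqref{eq:shift}; likewise for player B. With uniform
strategies, this amounts to subtracting from each column of $A$, and from each
row of $B$, its mean. The normalised game of~\cite{CMOP} thus already has the
property asserted in Theorem~\ref{thm:main}.

\end{document}
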